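# A Short Proof that Answer Sets Specify Database Repairs under Binary Integrity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arenas, Bertossi and Chomicki specified the repairs of an inconsistent database by a disjunctive logic program. Their main theorem says that, for binary integrity constraints, the answer sets of the program correspond one to one to the repairs. We derive it from a single elementary lemma: dropping some changes from a candidate answer set leaves a model of the reduct exactly when undoing those changes leaves a consistent database. The proof covers arbitrary binary constraints over a finite domain. It also covers domain independent binary constraints over an infinite domain, provided the program's active domain includes the constants that the constraints require.

## 1 Introduction

A database that violates its integrity constraints can usually be made consistent in many ways. The results that differ minimally from the original are its *repairs*, and an answer to a query is *consistent* if every repair returns it (Arenas et al., 1999). Since repairs can be very numerous, one wants a compact specification of them that can be queried.

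Such a specification was proposed in (Arenas et al., 2000) and analyzed in (Arenas et al., 2002), which we call ABC. It is a disjunctive logic program, and the main result of ABC (Theorems 1 and 2) identifies its answer sets with the repairs when each constraint has at most two database literals.

The proof in ABC goes through an auxiliary "change program". Four propositions and a lemma establish that this program has answer sets, relate them to the repairs, and extend them to answer sets of the full program. The existence step uses the splitting theorem of Lifschitz and Turner (1994). The passage from repairs to answer sets is written out, and the converse is left to analogy.

The theorem is theirs, and our contributions concern its proof: (1) Both directions and the bijection follow from one lemma, using only the definitions. There is no auxiliary program, no existence argument, and no case analysis on the signs of literals. (2) The bound of two literals is used in exactly one step, which is needed only to pass from answer sets to repairs. (3) The reduction of infinite domains to finite ones is proved, with the necessary convention on constants made explicit.

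Sections 2 and 3 fix the definitions, and section 4 shows the idea on an example. Section 5 states the lemma and the theorems. Section 6 considers longer constraints, and section 7 discusses related work. The proofs are in the appendix.

## 2 Database Repairs

Fix a relational schema and a domain $D$ of constants. An *instance* is a finite set of ground database atoms. Its *active domain* $\mathit{Act}(s)$ is the set of constants occurring in it. We write $\overline L$ for the complement of a literal $L$, and $\overline U=\{\overline L\mid L\in U\}$ for a set $U$ of literals.

We consider a finite set $\mathit{IC}$ of constraints

$$\forall \mathbf x\,(L_1\vee\dots\vee L_k\vee\varphi),\qquad k\ge 1. \tag{1}$$

Here the $L_i$ are database literals and $\mathbf x$ lists their variables. The formula $\varphi$ is a condition on $\mathbf x$ made of built-in predicates, so each of its ground instances has a fixed truth value. The constraint is a *binary integrity constraint* (BIC) if $k\le2$.

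**Definition 1.** An instance $s$ is a *repair* of an instance $r$ if $s\models \mathit{IC}$ and no instance $t\models \mathit{IC}$ has $r\,\Delta\, t\subsetneq r\,\Delta\, s$, where $\Delta$ is symmetric difference. □

## 3 Logic Programs and Answer Sets

We use disjunctive programs with classical negation $\neg$ and weak negation $\mathit{not}$ (Gelfond and Lifschitz, 1991). A program stands for its ground instantiation, with built-ins evaluated.

**Definition 2.** A *model* of a program without $\mathit{not}$ is a set of ground literals that has no complementary pair and contains a head literal of every rule whose body it contains. The *reduct* ${}^S\Pi$ of a program $\Pi$ by a set $S$ is obtained by deleting each rule with a condition $\mathit{not}\ L$ such that $L\in S$, and erasing the remaining $\mathit{not}$ conditions. The set $S$ is an *answer set* of $\Pi$ if it is an inclusion-minimal model of ${}^S\Pi$. □

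## 4 Repair Programs: An Example

**Example 1.** Let $D=\{a\}$, $r=\{p(a)\}$ and $\mathit{IC}=\{\forall x(\neg p(x)\vee q(x))\}$. Primed predicates describe the repaired instance. Once the facts are evaluated and the argument $a$ is suppressed, the repair program is

$$\neg p'\vee q'\leftarrow,\qquad q'\leftarrow p',\qquad \neg p'\leftarrow\neg q',\qquad p'\leftarrow \mathit{not}\ \neg p',\qquad \neg q'\leftarrow \mathit{not}\ q'.$$

The candidate $S=\{\neg p',q'\}$ makes two changes to $r$: it deletes $p$ and inserts $q$. Its reduct consists of the first three rules.

*Dropping* the change $q'$ leaves $\{\neg p'\}$, which is a model of the reduct. So $S$ is not an answer set. *Undoing* the same change gives $\{\neg p',\neg q'\}$, which satisfies the constraint. So $S$ does not describe a repair. Lemma 1 says that these two tests always agree. □

## 5 Repair Programs for Binary Integrity Constraints

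### 5.1 Finite domain databases

In this subsection $D$ is finite.

#### 5.1.1 The repair program

For a database literal $L$, let $L'$ be $L$ with its predicate primed. Let $\mathit{old}(L)$ be $L$ if $L$ is an atom, and $\mathit{not}\ \overline L$ otherwise. Let $\mathit{dom}(\mathbf x)$ be the conjunction of the atoms $\mathit{dom}(x)$ for $x$ in $\mathbf x$.

**Definition 3** (ABC, Definition 2 and Remark 1). The *repair program* $\Pi(r)$ consists of:

1. The set $F$ of *facts*: the atoms of $r$, and $\mathit{dom}(a)$ for each $a\in D$.
2. For each constraint (1), the *triggering rule*
$$L_1'\vee\dots\vee L_k'\leftarrow \mathit{dom}(\mathbf x),\ \mathit{old}(\overline{L_1}),\dots,\mathit{old}(\overline{L_k}),\ \mathit{not}\ \varphi .$$
3. For each constraint (1) and each $j\le k$, the *stabilizing rule*
$$\textstyle\bigvee_{i\ne j}L_i'\leftarrow \mathit{dom}(\mathbf x),\ \overline{L_j'},\ \mathit{not}\ \varphi .$$
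4. For each database predicate $p$, the *persistence rules*
$$p'(\mathbf x)\leftarrow p(\mathbf x),\ \mathit{not}\ \neg p'(\mathbf x),\qquad \neg p'(\mathbf x)\leftarrow \mathit{dom}(\mathbf x),\ \mathit{not}\ p(\mathbf x),\ \mathit{not}\ p'(\mathbf x).\quad\square$$

**Remark 1.** ABC contains three notational variants of this program, and our proof covers all of them.

- Its triggering rules omit the $\mathit{dom}$ atoms that a database atom in the body makes redundant.
- Persistence can be written with defaults, as in (Kowalski and Sadri, 1991). A default with head $L$ is discarded exactly when $\overline L\in S$, so the reduct is the same.
- For $k=1$, rule 3 has an empty head, whereas Example 6 of ABC uses $L_1'\leftarrow \mathit{dom}(\mathbf x),\mathit{not}\ \varphi$. The arguments in the appendix apply to either rule. □

#### 5.1.2 States and answer sets

A *state* is a set of ground primed literals that contains exactly one of $p'(\mathbf a)$ and $\neg p'(\mathbf a)$ for each database atom $p(\mathbf a)$ over $D$. Instances correspond one to one to states by

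$$[s]=\{p'(\mathbf a)\mid p(\mathbf a)\in s\}\cup\{\neg p'(\mathbf a)\mid p(\mathbf a)\notin s\}.$$

Put $R=[r]$. For $S=[s]$, the set $S\setminus R$ has one literal for each atom of $r\,\Delta\, s$. We call these literals the *changes* of $S$.

Each ground instance of (1) in which $\varphi$ is false gives a *clause*, the disjunction of its primed database literals. Repeated or complementary literals are allowed in a clause. A state *satisfies* a clause if it contains one of its literals. Thus $s\models \mathit{IC}$ if and only if $[s]$ satisfies every clause.

From now on $L$ and $L_i$ denote ground primed literals. Let $P$ be the following program, where $L_1\vee\dots\vee L_k$ ranges over the clauses:

$$\begin{array}{lll}
\text{(T)} & L_1\vee\dots\vee L_k\leftarrow & \text{if }\overline{L_1},\dots,\overline{L_k}\in R,\\[2pt]
\text{(S)} & \bigvee_{i\ne j}L_i\leftarrow\overline{L_j} & \text{for } j=1,\dots,k,\\[2pt]
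\text{(P)} & L\leftarrow \mathit{not}\ \overline L & \text{for } L\in R.
\end{array}$$

This is $\Pi(r)$ with its facts evaluated.

**Proposition 1.** The answer sets of $\Pi(r)$ are the sets $F\cup S$ with $S$ an answer set of $P$. □

For a state $S$, the reduct ${}^SP$ consists of (T), (S), and the literals of $S\cap R$ as facts.

**Lemma 1.** Let $\mathit{IC}$ be a set of BICs, $S$ a state that satisfies every clause, and $U\subseteq S\setminus R$. Then $S\setminus U$ is a model of ${}^SP$ if and only if the state $(S\setminus U)\cup\overline U$ satisfies every clause. □

**Theorem 1.** Let $D$ be finite, $r$ an instance and $\mathit{IC}$ a set of BICs. The answer sets of $\Pi(r)$ are exactly the sets $F\cup[s]$ with $s$ a repair of $r$. In particular, $M\mapsto\{p(\mathbf a)\mid p'(\mathbf a)\in M\}$ is a bijection from the answer sets onto the repairs. □

### 5.2 Infinite domain databases

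**Definition 4.** Let $K$ be a finite set of constants that includes those in the database literals of $\mathit{IC}$. We call $\mathit{IC}$ *domain independent* (with constants $K$) if every instance $s$ that satisfies the ground instances of $\mathit{IC}$ over $\mathit{Act}(s)\cup K$ satisfies $\mathit{IC}$. □

Constraints that are domain independent in the usual sense (Abiteboul et al., 1995) meet this definition with $K$ the set of constants of $\mathit{IC}$. The description in ABC, where satisfaction is checked on the active domain alone, is the case $K=\emptyset$.

The program $\Pi(r)$ is defined as before, except that its $\mathit{dom}$ facts now list only $\mathit{Act}(r)\cup K$. ABC calls this predicate $\mathit{act}_r$.

**Theorem 2.** Let $D$ be arbitrary, $r$ an instance, and $\mathit{IC}$ a set of BICs that is domain independent with constants $K$. Then $M\mapsto\{p(\mathbf a)\mid p'(\mathbf a)\in M\}$ is a bijection from the answer sets of $\Pi(r)$ onto the repairs of $r$. □

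**Remark 2.** ABC does not mention the constants of the constraints, but in general they must be declared. Take $r=\{p(a)\}$ and the constraints $\neg p(x)\vee q(c)$ and $\neg q(x)\vee u(x)$. If only $a$ is declared, the second constraint is never applied to $c$. One answer set then describes the inconsistent instance $\{p(a),q(c)\}$. □

## 6 Extensions

Definition 3 makes sense for every $k$, and half of Theorem 1 holds in that generality.

**Proposition 2.** Let $D$ be finite and $\mathit{IC}$ a set of constraints (1) of any lengths. For each repair $s$ of $r$, the set $F\cup[s]$ is an answer set of $\Pi(r)$. □

The other half can fail for $k=3$, as ABC observes for a transitivity constraint. Here is a smaller example.

**Example 2.** Let $D=\{a\}$ and suppress the argument $a$. Take $r=\emptyset$ and the constraints $\neg p\vee q\vee u$ and $p\vee\neg q\vee u$. The only repair is $\emptyset$. The state $S=\{p',q',\neg u'\}$ is a model of its reduct, which includes

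$$\neg u'\leftarrow,\qquad \neg p'\vee q'\leftarrow\neg u',\qquad p'\vee\neg q'\leftarrow\neg u'.$$

No proper subset of $S$ satisfies these three rules. So $S$ is an answer set of $P$ that does not describe a repair. □

## 7 Conclusions

For binary constraints, minimality of an answer set and minimality of a repair are the same test, applied to the same subsets of changes. Binarity matters only because it makes the stabilizing rules Horn.

The closest earlier work is ABC itself. Our states are the primed parts of its sets $S(r,r')$, and the "only if" half of Lemma 1 is a sign-free form of the argument for its Proposition 1. The "if" half rests on the classical fact that the models of Horn rules are closed under intersection (Horn, 1951).

Testing a new state against the literals it shares with the old one is also an established idea. It underlies the fixpoint condition of McCain and Turner (1995), revision programming (Marek and Truszczyński, 1998), and the justified repairs of Caroprese and Truszczyński (2011). The last authors relate answer sets to repairs by a similar comparison of subsets, for a different translation. Staworko and Chomicki (2010) use the shared tuples to characterize repairs under full tuple-generating dependencies and denial constraints.

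Greco et al. (2003) and Barceló et al. (2003) specify repairs for universal constraints of any length. They use other programs, so their correctness theorems are different statements from the one proved here. We know of no earlier proof of the theorem of ABC by a direct equivalence such as Lemma 1.

## Appendix: Proofs

*Proof of Proposition 1.* A minimal model of a reduct contains only literals that occur in heads, since any other literal could be removed. The only unprimed heads of $\Pi(r)$ are the facts. Hence only sets consisting of $F$ and primed literals need be considered, both as answer sets and as smaller models of a reduct.

Each unprimed body condition has the same truth value in all these sets. We may therefore delete the ground rules with a false unprimed condition and erase the true conditions from the rest. An $\mathit{old}$ condition is true exactly when the primed version of its literal is in $R$, so what remains is $F$ together with $P$. □

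*Proof of Lemma 1.* Put $X=S\setminus U$ and $W=X\cup\overline U$. Since $S$ and $R$ are states and $U\subseteq S\setminus R$, we have $\overline U\cap S=\emptyset$ and $\overline U\subseteq R$. Hence

$$X=S\cap W,\qquad W\subseteq X\cup R. \tag{2}$$

The set $X$ contains the facts $S\cap R$ of the reduct. So it suffices to show, for each clause $C$, that $X$ satisfies the rules (T) and (S) of $C$ if and only if $W$ satisfies $C$.

(Only if.) Suppose $W$ does not satisfy $C$. By (2), the complements of the literals of $C$ all lie in $X\cup R$. If they all lie in $R$, then (T) is present. Otherwise one lies in $X$, and a rule (S) applies. In both cases $X$ must contain a literal of $C$, contradicting $X\subseteq W$.

(If.) Let $L\in W$ be a literal of $C$. If (T) is present then $L\notin R$, so $L\in X$ by (2), and $X$ satisfies (T). The states $S$ and $W$ both satisfy $C$, so both satisfy its rules (S). Since $k\le2$, each of these rules has at most one head literal. It therefore holds in $S\cap W=X$ as well. □

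*Proof of Theorem 1.* By Proposition 1 we may work with $P$. An answer set of $P$ contains $L$ or $\overline L$ for each $L\in R$, by (P), so it is a state. It satisfies every clause: otherwise it would contain all the $\overline{L_i}$ of some clause and violate (S). The state of a repair also satisfies every clause.

So fix a state $S=[s]$ that satisfies every clause, and let $U$ range over the subsets of $S\setminus R$. By Lemma 1 with $U=\emptyset$, the set $S$ is a model of ${}^SP$. Every model of ${}^SP$ inside $S$ contains the facts $S\cap R$, so it has the form $S\setminus U$. The instances $t$ with $r\,\Delta\,t\subseteq r\,\Delta\,s$ are those obtained by undoing some changes, that is, those with $[t]=(S\setminus U)\cup\overline U$ for some $U$. Therefore

$$\begin{aligned}
S\text{ is an answer set of }P
&\iff \text{for no } U\neq\emptyset \text{ is } S\setminus U \text{ a model of } {}^SP\\
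&\iff \text{for no } U\neq\emptyset \text{ does } (S\setminus U)\cup\overline U \text{ satisfy every clause}\\
&\iff s\text{ is a repair of } r,
\end{aligned}$$

where the middle step is Lemma 1. □

*Proof of Theorem 2.* Let $A=\mathit{Act}(r)\cup K$. A ground rule that gives some variable a value outside $A$ has a false $\mathit{dom}$ atom or database atom in its body. It is deleted in the proof of Proposition 1, so the answer sets are those of the program for the finite domain $A$. By Theorem 1, it remains to show that the repairs over $A$ are the repairs over $D$.

For an instance $s$, let $s_A$ consist of its atoms whose constants all lie in $A$. If $s$ satisfies the ground instances of $\mathit{IC}$ over $A$, then so does $s_A$, and then $s_A\models \mathit{IC}$ by domain independence. This has two consequences.

- An instance over $A$ satisfies $\mathit{IC}$ over $A$ if and only if it does so over $D$.
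- Every repair $s$ over $D$ is an instance over $A$. Indeed, $s_A\models \mathit{IC}$ and $r\,\Delta\,s_A\subseteq r\,\Delta\,s$, so $s=s_A$.

Finally, if $s$ is over $A$ and $r\,\Delta\,t\subseteq r\,\Delta\,s$, then $t\subseteq r\cup s$ is over $A$ too. So Definition 1 selects the same instances for both domains. □

*Proof of Proposition 2.* The state $S=[s]$ satisfies every clause, so it is a model of ${}^SP$. A smaller model would have the form $S\setminus U$ with $\emptyset\ne U\subseteq S\setminus R$. Neither Proposition 1 nor the "only if" half of Lemma 1 uses $k\le2$. Thus undoing $U$ would give an instance that satisfies $\mathit{IC}$ and is strictly closer to $r$ than $s$, a contradiction. □
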